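# The Number of Limits Needed to Approximate Efficient and Proper Efficient Solutions of Vector Equilibrium Problems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask whether any notion of approximate solution can converge to the efficient set of a vector equilibrium problem. The decision space is compact, the bifunction is continuous, and the final space is finite dimensional and ordered by a solid pointed polyhedral cone. If the data are known up to a vanishing uniform error, the weak efficient set is reached in one limit, and the closure of the Henig proper efficient set in two iterated limits. We prove that the second limit cannot be dropped, and that no finite number of limits reaches the closure of the efficient set, already for two $C^\infty$ objectives on an interval. Even with exact data, no Borel measurable notion converges to it on all these problems. For convex objectives on a cube with the Pareto order, the same obstruction appears exactly when there are at least three variables and three objectives. In contrast, one limit is enough for subanalytic, and in particular real analytic, data. We also show that a transfinite iteration of limits of approximate proper solutions always ends at the closure of the efficient set, and that every Borel outer approximation is refined by one of its countable stages.

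**Keywords** Vector equilibrium problems · approximate proper solutions · limit behaviour · multiobjective optimization · Baire classes · subanalytic mappings

**Mathematics Subject Classification (2020)** 90C29 · 90C33 · 90C31 · 49J53 · 03E15 · 32B20

## 1 Introduction

Approximate solutions have been a central subject in vector optimization since the works of Kutateladze [16], Loridan [17] and White [21]. Many inequivalent definitions are available, and most of them are particular cases of the $(C,\varepsilon)$-efficiency of Gutiérrez, Jiménez and Novo [9]. Versions based on the proper efficiency of Henig [6,12] were introduced in [7] for vector optimization problems and in [18] for vector equilibrium problems.

A basic test for any such definition is its behaviour when the error tends to zero. This was studied in [8] for optimization problems, and by Hai, Huerga, Khanh and Novo [10, Section 3] for equilibrium problems, as the motivation for their variants of the Ekeland variational principle. They showed that suitable sets $C$ force the limit of a sequence of approximate proper solutions to be weak efficient, or proper efficient. Their result for efficient solutions [10, Theorem 2(b)] is more restrictive, since it asks the limit point to dominate every term of the sequence.

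The efficient set need not be closed [1], so the most that a limit of sets can give is its closure. The classical stability theorems reach it under additional hypotheses, see [19]. This leaves a natural question. Is there a notion of approximate solution, of whatever form, whose limit is always the closure of the efficient set?

In this paper, we answer this question for continuous problems on a compact space, ordered by a solid pointed polyhedral cone in $\mathbb R^n$. We admit completely arbitrary procedures, which receive the data with a small uniform error and may use several iterated limits. Counting limits in this way is the idea behind the solvability complexity index [2,11]. The table gives the number of limits with which the closure of each solution set is reached.

| Class of problems | Weak efficient | Henig proper | Efficient |
|---|---|---|---|
| Continuous subanalytic bifunctions | 1 | 1 | 1 |
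| $C^\infty$ objectives on $[-1,1]$, $n\ge2$ | 1 | 2, and not 1 | no finite number |
| Convex objectives on $[0,1]^m$, Pareto order, $\min\{m,n\}\le2$ | 1 | at most 2 | at most 3 |
| Convex $C^\infty$ objectives on $[0,1]^m$, Pareto order, $m,n\ge3$ | 1 | at most 2 | no finite number |

The two negative entries in the last column are not caused by the error in the data. They persist with exact data for every Borel measurable notion. The first row is in sharp contrast with them, and it needs no bound on degrees, radii of convergence or Łojasiewicz exponents.

We also identify what replaces a single limit in general. If the limit operation of [10, Theorem 2] is repeated transfinitely, it ends exactly at the closure of the efficient set, with no domination or transitivity hypothesis. This iteration is a universal scale: every Borel outer approximation of the efficient set is refined, for all problems at once, by one countable stage. Finally, for continuous multiobjective problems, one limit yields a part of the closure of the efficient set that represents all efficient values. For general equilibrium problems, no nonempty part can be obtained in finitely many limits.

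Regarding the tools, the link between regularization and the first Baire class goes back to Vinokurov [20]. The negative results use a theorem of Hurewicz, the transfinite iteration follows the classical method of derivatives and ranks [15, Section 34.D], and the subanalytic result uses triangulations and Łojasiewicz inequalities [4,5]. Theorem 1 is an easy variant of [10, Theorem 1]. To the best of our knowledge, the other theorems are new.

Section 2 contains the framework and the auxiliary results. In Section 3 we study continuous data and the transfinite iteration. Section 4 is devoted to subanalytic problems, and Section 5 to the negative results for smooth problems. In Section 6 we give the applications to multiobjective optimization, and Section 7 collects the conclusions.

## 2 Preliminaries

We write $\operatorname{int}$ and $\operatorname{cl}$ for interior and closure, and $\mathbb N=\{1,2,\dots\}$. Throughout, $X$ is a nonempty compact metric space and $(U_i)_{i\in\mathbb N}$ is a base of nonempty open subsets of $X$. The ordering cone is
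$$D:=\{y\in\mathbb R^n:\langle a_i,y\rangle\ge0,\ i=1,\dots,p\},$$
where $a_1,\dots,a_p$ span $\mathbb R^n$ and $\operatorname{int}D\ne\emptyset$. Put $\xi:=a_1+\dots+a_p$ and $B:=\{y\in D:\langle\xi,y\rangle=1\}$. The dilating cones of Kaliszewski [14] are
$$D_\rho:=\{y\in\mathbb R^n:\langle a_i+\rho\xi,y\rangle\ge0,\ i=1,\dots,p\},\qquad\rho\ge0.$$
They are closed, convex and pointed, and they decrease to $D_0=D$ as $\rho\downarrow0$. The functional $\xi$ is positive on $D_\rho\setminus\{0\}$, the set $B$ is compact, and $D\setminus\{0\}\subset\operatorname{int}D_\rho$ for $\rho>0$.

Let $\mathscr F$ be the separable Banach space of continuous bifunctions $F:X\times X\to\mathbb R^n$, with the supremum norm. For the vector equilibrium problem defined by $F\in\mathscr F$, we set
$$\mathrm E(F):=\{x:F(x,X)\cap(-D\setminus\{0\})=\emptyset\},\qquad \mathrm{WE}_\rho(F):=\{x:F(x,X)\cap(-\operatorname{int}D_\rho)=\emptyset\}.$$
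The efficient, weak efficient and Henig proper efficient sets are, respectively,
$$\mathrm E(F),\qquad \mathrm{WE}(F):=\mathrm{WE}_0(F),\qquad \mathrm{He}(F):=\bigcup_{\rho>0}\mathrm{WE}_\rho(F).$$
For $\emptyset\ne C\subset D\setminus\{0\}$ and $\varepsilon>0$, the set of Henig $(C,\varepsilon)$-proper efficient solutions is
$$\mathrm{He}(F,C,\varepsilon):=\bigcup_{\rho>0}\{x:F(x,X)\cap(-\varepsilon C-\operatorname{int}D_\rho)=\emptyset\},$$
see [10, Definition 2 and Remark 2].

A multiobjective problem with continuous objective $f:X\to\mathbb R^n$ is identified with the bifunction $F(x,y)=f(y)-f(x)$, and we write $\mathrm E(f)$, $\mathrm{He}(f)$, and so on. Whether $x$ belongs to these two sets depends only on $f(x)$ and $f(X)+D$.

We use the following gap function, which is modelled on the efficiency test of Benson [3]:
$$\gamma_F(x):=\max\big(\{0\}\cup\{-\langle\xi,F(x,y)\rangle:y\in X,\ F(x,y)\in-D\}\big).$$

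**Lemma 1** *The function $(F,x)\mapsto\gamma_F(x)$ is upper semicontinuous on $\mathscr F\times X$, and $\mathrm E(F)=\{\gamma_F=0\}$. Moreover,*
$$\{\gamma_F<\varepsilon\}\subset\mathrm{He}(F,B+D,\varepsilon)\subset\{\gamma_F\le\varepsilon\},\qquad\forall\varepsilon>0.\tag{1}$$

*Proof* Let $(F_k,x_k)\to(F,x)$ with $\gamma_{F_k}(x_k)\ge c>0$, and let $y_k$ attain the corresponding maximum. Any cluster point $y$ of $(y_k)$ satisfies $F(x,y)\in-D$ and $-\langle\xi,F(x,y)\rangle\ge c$. This proves the semicontinuity. The description of $\mathrm E(F)$ holds because $\xi$ is positive on $D\setminus\{0\}$.

If $x\notin\mathrm{He}(F,B+D,\varepsilon)$, there are $y_k\in X$ and $b_k\in B$ with $-F(x,y_k)\in\varepsilon b_k+D_{1/k}$. By compactness, $-F(x,y)\in\varepsilon B+D$ for some $y$, so $\gamma_F(x)\ge\varepsilon$. If $\gamma_F(x)>\varepsilon$, then some $-F(x,y)$ lies in $\varepsilon B+(D\setminus\{0\})$. This set is contained in $\varepsilon B+\operatorname{int}D_\rho$ for all $\rho>0$, which gives the second inclusion. ∎

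We denote by $\mathscr K(X)$ the compact space of closed subsets of $X$ with the Hausdorff metric $d_H$, the empty set being an isolated point. Convergence in it is Painlevé–Kuratowski convergence, for which we write $\operatorname{Lim}$, $\operatorname{Liminf}$ and $\operatorname{Limsup}$.

**Definition 1** Let $\mathscr P\subset\mathscr F$, and let $S(F)\subset X$ be given for each $F\in\mathscr P$. We say that $S$ is *approximable in $k$ limits on $\mathscr P$* if there are mappings $\Gamma_{j_1,\dots,j_k}:\mathscr F\to\mathscr K(X)$, $j_1,\dots,j_k\in\mathbb N$, such that
$$\operatorname{cl}S(F)=\operatorname*{Lim}_{j_1\to\infty}\cdots\operatorname*{Lim}_{j_k\to\infty}\Gamma_{j_1,\dots,j_k}(F_{j_k})$$
for every $F\in\mathscr P$ and every sequence $(F_j)\subset\mathscr F$ with $\|F_j-F\|\le1/j$. All the limits are required to exist. Such sequences are called *admissible* for $F$.

No continuity, measurability or computability is asked of the mappings $\Gamma$. With exact data some restriction is needed, since otherwise one could return $\mathrm E(F)$ itself. We use a mild one.

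**Definition 2** A *measurable notion of approximate solution* on $\mathscr P$ assigns sets $N_j(F)\subset X$, $j\in\mathbb N$, to each $F\in\mathscr P$, in such a way that $\{F:N_j(F)\cap U\ne\emptyset\}$ is Borel in $\mathscr P$ for all $j$ and all open $U\subset X$.

**Remark 1** (a) The sets $\{K:K\cap U\neq\emptyset\}$ generate the Borel $\sigma$-algebra of $\mathscr K(X)$. Hence, for a measurable notion, the mapping $F\mapsto\operatorname{Limsup}_jN_j(F)=\operatorname{Lim}_l\operatorname{cl}\bigcup_{j\ge l}N_j(F)$ is Borel.

(b) If the graph of each $N_j$ is an $\mathrm F_\sigma$ subset of $\mathscr P\times X$, then the notion is measurable, because projections along compact sets are closed mappings. This covers $\mathrm{He}(F,C,1/j)$. It also covers every notion defined by a condition $F(x,X)\cap(-C_j)=\emptyset$ with $C_j$ open or closed.

A mapping $\Lambda$ from a metric space into $\mathscr K(X)$ is of *class 1* if preimages of open sets are $\mathrm F_\sigma$. It is of *class $k+1$* if it is a pointwise limit of mappings of class $k$. Class 2 is equivalent to preimages of open sets being $\mathrm G_{\delta\sigma}$ [15, Theorem 24.3]. By considering the usual subbase of $\mathscr K(X)$, we see that $\Lambda$ is of class 1 if and only if
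$$\{F:\Lambda(F)\cap U\ne\emptyset\}\ \text{ and }\ \{F:\Lambda(F)\cap K=\emptyset\}\ \text{ are }\mathrm F_\sigma\tag{2}$$
for all open $U\subset X$ and all closed $K\subset X$. In particular, every $\Lambda$ for which $\{(F,x):x\in\Lambda(F)\}$ is closed is of class 1.

The next result is a version of the regularizability criterion of Vinokurov [20]. We include a proof for our setting.

**Proposition 1** *$S$ is approximable in $k$ limits on $\mathscr P$ if and only if $\Lambda:=\operatorname{cl}S$ is of class $k$ on $\mathscr P$.*

*Proof* Let $k=1$ and suppose that $S$ is approximable. Write an open set $O\subset\mathscr K(X)$ as a union of open sets $O_i$, $i\in\mathbb N$, with $\operatorname{cl}O_i\subset O$. The sets
$$\mathscr A_{i,j}:=\{F\in\mathscr P:\Gamma_j(G)\in O_i\text{ for all }G\in\mathscr P\text{ with }\|G-F\|<1/j\}$$
are closed in $\mathscr P$. Convergence along all admissible sequences gives $\Lambda^{-1}(O)=\bigcup_{i,l}\bigcap_{j\ge l}\mathscr A_{i,j}$. So $\Lambda$ is of class 1.

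Conversely, let $\Lambda$ be of class 1. For each $i$, we can cover $\mathscr P$ by relatively closed sets $\mathscr C_{i,l}$, $l\in\mathbb N$, and find $K_{i,l}\in\mathscr K(X)$ such that $d_H(\Lambda(F),K_{i,l})<2^{-i}$ on $\mathscr C_{i,l}$. Given $G\in\mathscr F$ and $j$, put $K^i:=K_{i,l}$, where $l$ is the least index with $\operatorname{dist}(G,\mathscr C_{i,l})\le1/j$, or $l=1$ if there is none. Define $\Gamma_j(G):=K^r$, where $r\le j$ is the largest index such that
$$d_H(K^i,K^r)\le2^{-i}+2^{-r},\qquad\forall i\le r.$$
Let $(F_j)$ be admissible for $F\in\mathscr P$, fix $i_0$, and take $G=F_j$ with $j$ large. For each $i\le i_0$, the selected index $l$ is the least one with $F\in\mathscr C_{i,l}$, and so $d_H(K^i,\Lambda(F))<2^{-i}$. Hence $r\ge i_0$ and $d_H(\Gamma_j(F_j),\Lambda(F))\le3\cdot2^{-i_0}$.

Now let $k>1$. The innermost limit in Definition 1 does not depend on the admissible sequence, since we can alternate the terms of two such sequences. By the case $k=1$, it defines a mapping of class 1, and so $\Lambda$ is of class $k$. For the converse, write $\Lambda$ as a $(k-1)$-fold iterated limit of mappings of class 1 and apply the case $k=1$ to each of them. ∎

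**Remark 2** The necessity part uses only perturbations that belong to $\mathscr P$. Thus, our negative results remain true if the perturbed problems are required to be as smooth, or as convex, as the exact one.

We finish with three classical results of descriptive set theory. A *Suslin set* is a Borel image of a Borel subset of a Polish space, and a *co-Suslin set* is the complement of a Suslin set. Trees on $\mathbb N$ form a Polish space, whose Borel sets are generated by the conditions $s\in T$. A tree is *well founded* if it has no infinite branch. In that case, the rank of a node is the least ordinal greater than the ranks of all its children.

**Lemma 2** (a) (Hurewicz; [15, Sections 27.B and 33.B]) *Let $Q$ be a countable dense subset of a Cantor set $\Delta$. For every co-Suslin set $A\subset\mathbb N^{\mathbb N}$, there is a continuous mapping $P:\mathbb N^{\mathbb N}\to\mathscr K(\Delta)$ such that $P(z)\subset Q$ if and only if $z\in A$. In particular, $\{P\in\mathscr K(\Delta):P\subset Q\}$ is not Borel.*

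(b) ([15, Theorem 31.2]) *In a Suslin set of well founded trees, the ranks of the roots are bounded by a countable ordinal.*

(c) ([15, Section 35.A]) *There are two disjoint co-Suslin subsets of $\mathbb N^{\mathbb N}$ that cannot be separated by a Borel set.*

## 3 Limit behaviour of approximate solutions for continuous data

We begin with the weak and the proper efficient sets, for which explicit procedures are available. Fix $q\in D$ such that $q+z\in D$ whenever $\|z\|\le1$, and put
$$\Gamma_{\rho,j}(G):=\{x\in X:G(x,X)\cap(-q/j-\operatorname{int}D_\rho)=\emptyset\}.$$

**Theorem 1** *If $(F_j)$ is admissible for $F\in\mathscr F$, then*
$$\mathrm{WE}(F)=\operatorname*{Lim}_{j\to\infty}\Gamma_{0,j}(F_j),\qquad\operatorname{cl}\mathrm{He}(F)=\operatorname*{Lim}_{i\to\infty}\operatorname*{Lim}_{j\to\infty}\Gamma_{1/i,j}(F_j).$$

*Proof* Let $\rho\ge0$. By the choice of $q$, the relation $F_j(x,y)\in-q/j-\operatorname{int}D_\rho$ implies $F(x,y)\in-\operatorname{int}D_\rho$. Thus $\mathrm{WE}_\rho(F)\subset\Gamma_{\rho,j}(F_j)$. On the other hand, if $F(x,y)\in-\operatorname{int}D_\rho$, then $F_j(x',y)+q/j\in-\operatorname{int}D_\rho$ for all $x'$ near $x$ and all large $j$. Hence $\operatorname{Lim}_j\Gamma_{\rho,j}(F_j)=\mathrm{WE}_\rho(F)$. Finally, the sets $\mathrm{WE}_{1/i}(F)$ increase with $i$, and their union is $\mathrm{He}(F)$. ∎

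For the efficient set, the natural candidate is the approximation set $B+D$ used in [10, Theorem 2(b)], since $\bigcap_{\varepsilon>0}\mathrm{He}(F,B+D,\varepsilon)=\mathrm E(F)$ by (1). However, limits of these solutions may lie far from $\mathrm E(F)$.

**Example 1** Let $X=[-1,1]$, $D=\mathbb R^2_+$, $\xi=(1,1)$ and
$$f(x)=\big(|x|,-(|x|-\tfrac12)_+\big)+x_+\,|x-\tfrac12|\,(1,1),$$
where $t_+=\max\{t,0\}$. Then $\mathrm E(f)=[-1,-\frac12)\cup\{0\}$. Let $x=\frac12+\delta$ with $0<\delta<\frac12$. Since $f_2(x)<0$, every $y$ with $f(y)\in f(x)-D$ satisfies $|y|>\frac12$, and so $f_1(y)+f_2(y)\ge\frac12$. It follows that $\gamma_f(x)\le2\delta$. By (1), the point $\frac12$ is a limit of $(B+D,\varepsilon)$-proper solutions as $\varepsilon\to0$, although its distance to $\mathrm E(f)$ is $\frac12$.

To discard such points, we repeat the operation, keeping only the approximate solutions that survived the previous steps. For ordinals $\alpha$ and limit ordinals $\lambda$, define
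$$L_0(F):=X,\qquad L_{\alpha+1}(F):=\bigcap_{\varepsilon>0}\operatorname{cl}\big(L_\alpha(F)\cap\mathrm{He}(F,B+D,\varepsilon)\big),\qquad L_\lambda(F):=\bigcap_{\alpha<\lambda}L_\alpha(F).$$
Thus, $L_1(F)$ is the set of all limits of $(B+D,\varepsilon)$-proper solutions. By (1),
$$L_{\alpha+1}(F)=\bigcap_{j\in\mathbb N}\operatorname{cl}\big(L_\alpha(F)\cap\{\gamma_F<1/j\}\big).\tag{3}$$

**Theorem 2** (a) *For every $F\in\mathscr F$, there is a least countable ordinal $r(F)$ such that $L_\alpha(F)=\operatorname{cl}\mathrm E(F)$ for all $\alpha\ge r(F)$.*

(b) *For every countable ordinal $\alpha$, the mapping $L_\alpha:\mathscr F\to\mathscr K(X)$ is Borel.*

*Proof* (a) The sets $L_\alpha(F)$ are closed, they decrease, and they contain $\mathrm E(F)$. As $X$ has a countable base, $L_{\alpha+1}(F)=L_\alpha(F)$ for some countable $\alpha$. By (3), each of the open sets $\{\gamma_F<1/j\}$ then has a dense intersection with $L_\alpha(F)$. By the Baire theorem, $\mathrm E(F)$ is dense in $L_\alpha(F)$.

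(b) We use induction on $\alpha$. The set $L_\alpha(F)\cap\{\gamma_F<1/j\}$ meets an open set $U$ if and only if there is $i$ such that
$$U_i\subset U,\qquad L_\alpha(F)\cap U_i\ne\emptyset,\qquad\operatorname{cl}U_i\subset\{\gamma_F<1/j\}.$$
By Lemma 1, the last condition is open in $F$. So every closure in (3) depends on $F$ in a Borel way. The intersection of a decreasing sequence of closed sets is its limit in $\mathscr K(X)$, and this completes both the successor step and the limit step. ∎

The next theorem shows that no measurable construction goes beyond this iteration.

**Theorem 3** *Let $\mathscr P\subset\mathscr F$ be a Borel set, and let $\Lambda:\mathscr P\to\mathscr K(X)$ be a Borel mapping with $\mathrm E(F)\subset\Lambda(F)$ for all $F\in\mathscr P$. Then there is a countable ordinal $\alpha$ such that*
$$\operatorname{cl}\mathrm E(F)\subset L_\alpha(F)\subset\Lambda(F),\qquad\forall F\in\mathscr P.$$

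*Proof* For $F\in\mathscr P$ and $i_0\in\mathbb N$, let $T(F,i_0)$ be the tree of all sequences $(i_1,\dots,i_k)$, $k\ge0$, such that
$$\operatorname{cl}U_{i_l}\subset U_{i_{l-1}}\cap\{\gamma_F<1/l\},\qquad l=1,\dots,k.$$
For a fixed sequence, this condition is open in $F$. Hence $T(F,i_0)$ depends on $F$ in a Borel way. By compactness, an infinite branch yields a point of $\mathrm E(F)\cap U_{i_0}$. Therefore,
$$\mathscr T:=\{T(F,i_0):F\in\mathscr P,\ i_0\in\mathbb N,\ \Lambda(F)\cap U_{i_0}=\emptyset\}$$
is a Suslin set of well founded trees. By Lemma 2(b), there is a countable ordinal $\alpha$ greater than the ranks of all their roots.

Let $\Lambda(F)\cap U_{i_0}=\emptyset$. We claim that a node $(i_1,\dots,i_k)$ of $T(F,i_0)$ has rank at least $\beta$ whenever $U_{i_k}\cap L_\beta(F)\ne\emptyset$. We argue by induction on $\beta$. If $\beta'<\beta$, then $U_{i_k}$ meets $L_{\beta'+1}(F)$. By (3), it contains a point $x\in L_{\beta'}(F)$ with $\gamma_F(x)<1/(k+1)$. A sufficiently small basic neighbourhood of $x$ defines a child of the node, and this child has rank at least $\beta'$. The claim follows.

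Applying the claim to the root, we obtain $U_{i_0}\cap L_\alpha(F)=\emptyset$. Since these sets $U_{i_0}$ cover $X\setminus\Lambda(F)$, the result follows. ∎

By Remark 1(a), Theorem 3 applies to the upper limit of any measurable notion on $\mathscr P$ that does not lose efficient solutions. Taking $\Lambda=\operatorname{cl}\mathrm E$ and using Theorem 2, we also get the following characterization.

**Corollary 1** *Let $\mathscr P\subset\mathscr F$ be a Borel set. There is a measurable notion with $\operatorname{Lim}_jN_j(F)=\operatorname{cl}\mathrm E(F)$ for all $F\in\mathscr P$ if and only if the ordinals $r(F)$, $F\in\mathscr P$, have a countable upper bound.*

## 4 One limit for subanalytic vector equilibrium problems

In this section, $X\subset\mathbb R^m$ is compact and subanalytic, and $\mathscr P_{\rm sub}$ is the set of all $F\in\mathscr F$ with subanalytic graph. It contains the continuous semialgebraic bifunctions, such as that of Example 1. It also contains the restrictions of all mappings that are real analytic near $X\times X$.

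We call a set or a function *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. Compact subanalytic sets are definable, and so is every set described by a first order formula in terms of definable sets. We need two standard facts.

**(S1)** If $\gamma$ is a definable real function on a nonempty compact definable set $K$, then there are a finite simplicial complex $\Sigma$ and a definable homeomorphism $\tau:|\Sigma|\to K$ such that $\gamma\circ\tau$ is continuous on each open simplex. This follows from cell decomposition and triangulation [4, Chapters 3 and 8].

**(S2)** If $\psi:(0,1]\to(0,\infty)$ is definable and nondecreasing, then there is $N\in\mathbb N$ such that $\psi(t)\ge t^N/N$ for all $t$. This is the polynomial boundedness of $\mathbb R_{\rm an}$, see [5].

Let $a,b\ge0$ be continuous definable functions on a compact set, with $a^{-1}(0)\subset b^{-1}(0)$. Applying (S2) to $\psi(t):=\min(\{1\}\cup\{a(v):b(v)\ge t\})$, we obtain the Łojasiewicz inequality
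$$\min\{1,b\}^N\le Na\quad\text{for all sufficiently large }N.\tag{4}$$

**Theorem 4** *Both $\mathrm E$ and $\mathrm{He}$ are approximable in one limit on $\mathscr P_{\rm sub}$.*

*Proof* By Proposition 1, it suffices to check (2) for $\Lambda=\operatorname{cl}S$, where $S=\mathrm E$ or $S=\mathrm{He}$.

*Step 1: the first set in (2).* A point $x$ is efficient if and only if $\operatorname{dist}(F(x,y),-D)=0$ implies $F(x,y)=0$. For $F\in\mathscr P_{\rm sub}$, inequality (4) shows that this is equivalent to the existence of $N$ with
$$\min\{1,\|F(x,y)\|\}^N\le N\operatorname{dist}(F(x,y),-D),\qquad\forall y\in X.$$
For fixed $N$, this condition is closed in $(F,x)$. Thus, the graph of $\mathrm E$ is $\mathrm F_\sigma$ in $\mathscr P_{\rm sub}\times X$. The same holds for $\mathrm{He}=\bigcup_i\mathrm{WE}_{1/i}$. Every open $U\subset X$ is a countable union of compact sets, so $\{F:S(F)\cap U\neq\emptyset\}$ is $\mathrm F_\sigma$ in both cases.

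*Step 2: a reduction.* A nonempty closed set misses $\operatorname{cl}S(F)$ if and only if it has a neighbourhood $K$ in $X$ that misses $S(F)$. We may take $K$ to be the intersection of $X$ with a finite union of closed balls with rational centres and radii. There are countably many such sets. So it remains to prove that
$$\{F\in\mathscr P_{\rm sub}:S(F)\cap K=\emptyset\}\tag{5}$$
is $\mathrm F_\sigma$ for each nonempty compact definable set $K\subset X$.

*Step 3: the set (5) for $S=\mathrm E$.* Let $\Sigma$ be a subcomplex of a standard simplex. For $v\in|\Sigma|$, denote by $\delta(v)$ the smallest positive coordinate of $v$. For $N\in\mathbb N$, let $\mathscr C_{\Sigma,N}$ be the set of all $F\in\mathscr F$ for which there is a surjection $\tau:|\Sigma|\to K$ such that, for all $v,w\in|\Sigma|$,
$$\min\{1,\|\tau(v)-\tau(w)\|\}^N\le N\|v-w\|,\tag{6}$$
$$\gamma_F(\tau(v))\ge\delta(v)^N/N.\tag{7}$$
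We do not require $\tau$ to be injective or definable. There are countably many pairs $(\Sigma,N)$. If $F\in\mathscr C_{\Sigma,N}$, then $\gamma_F>0$ on $K$, that is, $\mathrm E(F)\cap K=\emptyset$.

Each set $\mathscr C_{\Sigma,N}$ is closed. Indeed, let $F_k\to F$ with $F_k\in\mathscr C_{\Sigma,N}$, and let $\tau_k$ be corresponding surjections. By (6) and the Arzelà–Ascoli theorem, we may assume that $\tau_k\to\tau$ uniformly. The limit satisfies (6), and it is surjective because $|\Sigma|$ is compact. It also satisfies (7), since Lemma 1 gives $\gamma_F(\tau(v))\ge\limsup_k\gamma_{F_k}(\tau_k(v))$.

Now let $F\in\mathscr P_{\rm sub}$ with $\mathrm E(F)\cap K=\emptyset$. The function $\gamma_F$ is definable and positive on $K$. Take $\Sigma$ and $\tau$ from (S1), and realize $\Sigma$ as a subcomplex of a standard simplex. By (4), condition (6) holds for large $N$. For $t\in(0,1]$, the set $\{\delta\ge t\}$ is a nonempty finite union of compact subsets of open simplices. Therefore,
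$$\psi(t):=\min\{\gamma_F(\tau(v)):\delta(v)\ge t\}$$
is positive. It is also definable and nondecreasing, so (S2) gives (7) for large $N$. Consequently, the set (5) equals $\mathscr P_{\rm sub}\cap\bigcup_{\Sigma,N}\mathscr C_{\Sigma,N}$.

*Step 4: the set (5) for $S=\mathrm{He}$.* For $\rho\in(0,1]$, put
$$\psi_F(\rho):=\min_{x\in K}\max_{y\in X}\operatorname{dist}(-F(x,y),\mathbb R^n\setminus D_\rho).$$
This number is continuous in $F$ and nondecreasing in $\rho$. It is positive exactly when $\mathrm{WE}_\rho(F)\cap K=\emptyset$. By (S2), a bifunction $F\in\mathscr P_{\rm sub}$ belongs to (5) if and only if there is $N$ such that $\psi_F(\rho)\ge\rho^N/N$ for all $\rho\in(0,1]$. For fixed $N$, this condition is closed in $F$. ∎

**Remark 3** In Theorem 4, a single procedure serves the whole class, and the perturbed bifunctions need only be continuous. The theorem asserts that this procedure exists. It gives no rate of convergence and no estimate of computational cost.

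## 5 Negative results for smooth problems

In this section, $X=[-1,1]$, $n\ge2$, and $\mathscr P_\infty$ is the class of multiobjective problems with $f\in C^\infty(X,\mathbb R^n)$. We first choose smooth functions with prescribed zero sets.

**Lemma 3** *There is a Borel mapping $Z\mapsto h_Z$ from $\mathscr K([-1,1])$ into $C([-1,1])$ such that $h_Z$ is nonnegative, is of class $C^\infty$ and vanishes exactly on $Z$. Moreover, $|h_Z^{(r)}|\le c_r$ for all $r\ge0$, where the constants $c_r$ do not depend on $Z$ and $c_0=c_1=c_2=1$.*

*Proof* Enumerate the nonempty open intervals with rational endpoints as $(V_i)$. Let $\beta_i\ge0$ be a smooth function that is positive exactly on $V_i$ and whose derivatives of orders $0,\dots,i+1$ are bounded by $2^{-i}$. Define $h_Z$ as the sum of those $\beta_i$ for which $V_i\cap Z=\emptyset$. The partial sums depend on $Z$ in a Borel way, and they converge uniformly together with all their derivatives. ∎

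Let $\Delta$ be the middle third Cantor set of $[\frac12,1]$, and call *gaps* the components of $[\frac12,1]\setminus\Delta$. Let $Q$ consist of $\frac12$ and the right endpoints of the gaps. It is countable and dense in $\Delta$. Let $O$ be the union of the open left halves of the gaps. Put $\theta:=h_{X\setminus O}$ and
$$g(x):=\Big(x^2,\ -\int_0^{|x|}\theta(t)\,dt\Big).$$
This mapping is even, and it is smooth because $\theta$ vanishes near $0$.

A two dimensional subspace containing an interior point of $D$ meets $D$ in a closed pointed cone of dimension two. So there is an injective linear mapping $J:\mathbb R^2\to\mathbb R^n$ with $J^{-1}(D)=\mathbb R^2_+$. We put $e:=J(1,1)\in D\setminus\{0\}$.

**Lemma 4** (a) *$\mathrm E(Jg)\cap\Delta=\Delta\setminus Q$ and $O\subset\mathrm{He}(Jg)$.*

(b) *If $h\ge0$ is continuous and vanishes on $[-1,0]$, then*
$$\mathrm E(Jg+he)=\mathrm E(Jg)\cap h^{-1}(0),\qquad\mathrm{He}(Jg+he)=\mathrm{He}(Jg)\cap h^{-1}(0).$$

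*Proof* (a) A point $x>0$ fails to be efficient if and only if $\theta$ vanishes on $[s,x]$ for some $s\in[0,x)$. This happens at the points of $Q$. It does not happen at the other points of $\Delta$, since whole gaps accumulate at them from the left.

Let $x\in O$. The quotient $(s^2-x^2)^{-1}\int_x^s\theta$ extends to a continuous positive function of $s\in[0,1]$, whose value at $x$ is $\theta(x)/(2x)$. Hence, $g(X)-g(x)$ lies in a closed cone $R$ with $R\cap(-\mathbb R^2_+)=\{0\}$. By the compactness of the unit sphere, $J(R)\cap(-D_\rho)=\{0\}$ for some $\rho>0$. So $x\in\mathrm{He}(Jg)$.

(b) Let $f:=Jg+he$. If $h(x)>0$, then $f(-x)-f(x)=-h(x)e$, and $x$ is not efficient. If $h(x)=0$, then $f(x)=Jg(x)$, and it suffices to note that $f(X)+D=Jg(X)+D$. ∎

**Theorem 5** *Let $X=[-1,1]$ and $n\ge2$.*

(a) *The mapping $f\mapsto\operatorname{cl}\mathrm E(f)$ is not Borel on $\mathscr P_\infty$.*

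(b) *There are no mappings $\Gamma_j:\mathscr P_\infty\to\mathscr K(X)$ such that*
$$\mathrm{He}(f)\subset\operatorname*{Liminf}_{j\to\infty}\Gamma_j(f_j),\qquad\operatorname*{Limsup}_{j\to\infty}\Gamma_j(f_j)\subset\operatorname{cl}\mathrm E(f)$$
*for all $f\in\mathscr P_\infty$ and all sequences $(f_j)\subset\mathscr P_\infty$ admissible for $f$. In particular, $\mathrm{He}$ is not approximable in one limit on $\mathscr P_\infty$.*

*Proof* (a) For $P\in\mathscr K(\Delta)$, put $f^P:=Jg+h_{[-1,0]\cup P}\,e$. The mapping $P\mapsto f^P$ is Borel, and Lemma 4 gives
$$\mathrm E(f^P)\cap(0,1]=P\setminus Q.\tag{8}$$
Thus, $\operatorname{cl}\mathrm E(f^P)$ misses $(0,1]$ if and only if $P\subset Q$. The assertion follows from Lemma 2(a).

(b) Choose $p_k\in O$ with $p_k\downarrow\frac12$, and put $Z_i:=[-1,0]\cup\{\frac12\}\cup\{p_k:k\ge i\}$. For $z\in\{0,1\}^{\mathbb N}$, define
$$f^z:=Jg+\Big(h_{Z_1}+\sum_{i=1}^\infty2^{-i}z_ih_{Z_i}\Big)e\in\mathscr P_\infty.$$
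Let $U:=(\frac14,1]$. If $z$ has finitely many ones, the function in parentheses vanishes at $p_k$ for large $k$, so $\mathrm{He}(f^z)$ meets $U$. If $z$ has infinitely many ones, its zero set is $[-1,0]\cup\{\frac12\}$. As $\frac12\in Q$, we then have $\operatorname{cl}\mathrm E(f^z)\subset[-1,0]$.

Suppose that the mappings $\Gamma_j$ exist. Let $f^z_j$ be obtained by truncating the series after $l_j$ terms. We choose $l_j$ independent of $z$ and so large that $(f_j^z)$ is admissible for $f^z$. The set $W_j:=\{z:\Gamma_j(f_j^z)\cap U=\emptyset\}$ depends on finitely many coordinates, and hence it is closed. By the previous paragraph, $\bigcup_l\bigcap_{j\ge l}W_j$ is exactly the set of sequences with infinitely many ones. Its complement is then a countable dense $\mathrm G_\delta$ subset of $\{0,1\}^{\mathbb N}$, which contradicts the Baire theorem. ∎

**Corollary 2** *Let $X=[-1,1]$ and $n\ge2$.*

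(i) *For no $k\in\mathbb N$ is $\mathrm E$ approximable in $k$ limits on $\mathscr P_\infty$.*

(ii) *For every measurable notion on $\mathscr P_\infty$, there is $f\in\mathscr P_\infty$ such that $\operatorname{Limsup}_jN_j(f)\ne\operatorname{cl}\mathrm E(f)$.*

(iii) *For every countable ordinal $\alpha$, there is $f\in\mathscr P_\infty$ with $r(f)>\alpha$.*

*Proof* If one of these statements failed, then $\operatorname{cl}\mathrm E$ would be Borel on $\mathscr P_\infty$, by Proposition 1, Remark 1(a) or Theorem 2(b), respectively. ∎

**Remark 4** (a) The failure is not a matter of accuracy. By (8), no Borel rule can even distinguish the problems whose efficient set lies in $[-1,0]$ from those with an efficient solution in $[\frac12,1]$.

(b) In this setting there is no best notion of approximate efficiency. Let $(N_j)$ be a measurable notion on $\mathscr F$ whose upper limit always contains the efficient set. By Theorems 2 and 3 and Corollary 2(ii), there is a countable $\alpha$ such that $L_\alpha(F)\subset\operatorname{Limsup}_jN_j(F)$ for all $F$, with strict inclusion for some smooth problem. So the measurable notion $L_\alpha(F)\cap\{\gamma_F<1/j\}$ has a strictly better limit behaviour.

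For general equilibrium problems, even one efficient solution is out of reach.

**Theorem 6** *Let $X=[-1,1]$ and $n\ge2$. Let $\mathscr P$ be the class of $C^\infty$ bifunctions $F$ that vanish on the diagonal and satisfy $\mathrm E(F)\ne\emptyset$. There is no Borel mapping $\Lambda:\mathscr P\to\mathscr K(X)$ such that $\emptyset\neq\Lambda(F)\subset\operatorname{cl}\mathrm E(F)$ for all $F\in\mathscr P$.*

*Proof* Take the sets $A_1,A_2$ given by Lemma 2(c), and the corresponding mappings $P_1,P_2$ given by Lemma 2(a). Fix a smooth function $\beta\ge0$ supported in $(-\frac12,\frac12)$ with $\beta(0)=2$. For $z\in\mathbb N^{\mathbb N}$, put $Z:=P_1(z)\cup(-P_2(z))$ and
$$F^z(x,y):=Jg(y)-Jg(x)-\big(h_Z(x)+\beta(x)\big)(y-x)^2e.$$
A point $x\notin Z$ is not efficient, as we see by taking $y=-x$ if $x\ne0$ and $y=1$ if $x=0$. For $x\in Z$, we have $F^z(x,\cdot)=Jg-Jg(x)$. Therefore,
$$\mathrm E(F^z)=(P_1(z)\setminus Q)\cup\big(-(P_2(z)\setminus Q)\big).$$
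This set is nonempty, because $A_1\cap A_2=\emptyset$. If $\Lambda$ existed, the Borel set $\{z:\Lambda(F^z)\cap(0,1]\ne\emptyset\}$ would contain $A_2$ and miss $A_1$, which is impossible. ∎

## 6 Applications to multiobjective optimization

We now determine when convexity removes the obstruction of Theorem 5, and what can be obtained in one limit for an arbitrary continuous multiobjective problem. We need the following form of the density theorem of Henig [12].

**Lemma 5** *Let $f:X\to\mathbb R^n$ be continuous and $x\in\mathrm E(f)$. Then $f(x')=f(x)$ for some $x'\in\operatorname{cl}\mathrm{He}(f)$.*

*Proof* Let $x_k$ minimize $\langle\xi,f\rangle$ on $\{y:f(y)\in f(x)-D_{1/k}\}$. Then $x_k\in\mathrm{WE}_{1/k}(f)$. A cluster point $x'$ of $(x_k)$ satisfies $f(x')\in f(x)-D$, and so $f(x')=f(x)$. ∎

**Theorem 7** *Let $X=[0,1]^m$ and $D=\mathbb R^n_+$, and let $\mathscr P_{\rm co}$ be the class of problems with $n$ continuous convex objectives.*

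(a) *If $m\ge3$ and $n\ge3$, then $\operatorname{cl}\mathrm E$ is not Borel on the set of $C^\infty$ problems in $\mathscr P_{\rm co}$. Hence, statements (i)–(iii) of Corollary 2 hold for this set.*

(b) *If $m\le2$ or $n\le2$, then $\mathrm E$ is approximable in three limits on $\mathscr P_{\rm co}$.*

*Proof* (a) By adding dummy variables and null objectives, we may assume that $m=n=3$. Denote the variables by $(t,u,s)$. Let $\Delta$ and $Q$ be as in Section 5, and enumerate $Q$ without repetitions as $(q_l)$. Put $\chi_i:=h_{\{q_l:\,l<i\}}$. Thus, $\chi_i(q_l)\neq0$ if and only if $i\le l$, and $\chi_i(t)\ne0$ for all $i$ if $t\notin Q$.

Let $\psi$ be the smooth function that vanishes on $(-\infty,0]$ and satisfies $\psi''(v)=e^{-1/v}$ for $v>0$. Then $0\le\psi\le\psi'\le\psi''\le1$ on $(-\infty,1]$. For $P\in\mathscr K(\Delta)$, define
$$\kappa_P(t,u,s):=h_P(t)^2\psi(s)+\sum_{i=1}^\infty2^{-i}\chi_i(t)^2\,\psi\Big(u-\frac{1-s}{i}\Big),$$
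$$f^P(t,u,s):=\big(t,\ 6(1-t)^2+\kappa_P(t,u,s),\ -u\big).$$
By Lemma 3, $f^P$ is smooth and depends on $P$ in a Borel way.

Let us check that $f_2^P$ is convex. Up to its coefficient, each term of $\kappa_P$ has the form $\chi(t)^2\psi(\ell)$, where $\ell\le1$ is affine and $|\chi|,|\chi'|,|\chi''|\le1$. Consider a direction in which $t$ and $\ell$ have derivatives $a$ and $b$. The second derivative of the term in this direction is
$$2(\chi'^2+\chi\chi'')\psi a^2+4\chi\chi'\psi'ab+\chi^2\psi''b^2\ge-2a^2+\psi''\big(\chi^2b^2-4|\chi b||a|\big)\ge-6a^2.$$
The coefficients add up to $2$, and $6(1-t)^2$ contributes $12a^2$. So $f^P\in\mathscr P_{\rm co}$.

Suppose that $P\subset Q$, and let $s>0$. If $\kappa_P(t,u,s)>0$, then $\kappa_P(t,u,0)<\kappa_P(t,u,s)$, and $(t,u,0)$ dominates $(t,u,s)$. If $\kappa_P(t,u,s)=0$, then $t\in P$, so $t=q_l$ for some $l$, and $u\le(1-s)/l<1/l$. Since $\kappa_P(t,1/l,0)=0$, the point $(t,1/l,0)$ dominates $(t,u,s)$. Hence $\mathrm E(f^P)\subset\{s=0\}$.

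Suppose now that there is $t\in P\setminus Q$. Then $\kappa_P(t,0,1)=0$. Let $f^P(t',u',s')\le f^P(t,0,1)$. The first two objectives force $t'=t$ and $\kappa_P(t,u',s')=0$. Therefore, $u'\le(1-s')/i$ for all $i$, that is, $u'=0$, and the two values coincide. So $(t,0,1)\in\mathrm E(f^P)$.

We have shown that $\operatorname{cl}\mathrm E(f^P)$ misses $\{s>0\}$ if and only if $P\subset Q$. Lemma 2(a) gives the assertion.

(b) For $I\subset\{1,\dots,n\}$, put $X_I(f):=\{x:f_i(x)=\min_Xf_i\ \forall i\in I\}$. For $N\in\mathbb N$ and $K\in\mathscr K(X)$, let $R_{I,N}(f,K)$ be the set of all $x\in K$ with the following properties:

1. $f_i(x)\ge\min_Xf_i+1/N$ for all $i\notin I$;
2. if $I\ne\{1,\dots,n\}$, no $y\in K$ satisfies $f_i(y)<f_i(x)$ for all $i\notin I$;
3. if $n\ge3$, then $x$ lies on a segment in $X$ of length $1/N$ on which $f$ is constant.

The mappings $X_I$ and $R_{I,N}$ have closed graphs, so they are of class 1. Hence, the composition $f\mapsto R_{I,N}(f,X_I(f))$ is of class 2. Let $R(f)$ be the union of these sets over all $I$ and $N$. We claim that
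$$R(f)\subset\mathrm E(f)\subset R(f)\cup\operatorname{cl}\mathrm{He}(f).\tag{9}$$
Granting this, $\operatorname{cl}\mathrm E(f)$ is the limit of the increasing sequence $\mathrm{WE}_{1/N}(f)\cup\bigcup_IR_{I,N}(f,X_I(f))$. Its terms are of class 2, so Proposition 1 gives the result.

To prove the first inclusion, suppose that $x\in R_{I,N}(f,X_I(f))$ is dominated by $y$. The convex set $Z:=\{z:f(z)\le f(x)\}$ contains $y$ and is contained in $X_I(f)$. Some index outside $I$ is strictly improved at $y$. By property 2, there must be at least two indices outside $I$.

If $n=2$, then $I=\emptyset$, and we may assume that $f_1(y)<f_1(x)$. We move $y$ slightly towards a minimizer of $f_2$. By property 1, both objectives become smaller than at $x$, contrary to property 2.

If $n\ge3$, then $m\le2$. A convex function that is constant on a nondegenerate segment takes no smaller value on the line through it. So $y$ is not on the line given by property 3. Hence $m=2$ and $Z$ has interior points. For $i\notin I$, the function $f_i$ cannot be identically equal to $f_i(x)$ on $Z$, since this value would be a local, and thus global, minimum. So $f_i(z_i)<f_i(x)$ for some $z_i\in Z$. The barycentre of the points $z_i$ contradicts property 2.

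For the second inclusion, let $x\in\mathrm E(f)$ and $I:=\{i:f_i(x)=\min_Xf_i\}$. Properties 1 and 2 hold for $K=X_I(f)$ and large $N$, which settles the case $n\le2$. In general, $f^{-1}(f(x))=\{z:f(z)\le f(x)\}$ is convex. If it is not a singleton, then property 3 also holds for large $N$. If it is a singleton, then $x\in\operatorname{cl}\mathrm{He}(f)$ by Lemma 5. This proves (9). ∎

In many applications it is enough to have a set of decisions that attains all efficient values, as in the solution concept of Heyde and Löhne [13]. Our last result shows that such a set can always be reached in one limit, in contrast with Theorem 6.

**Theorem 8** *Let $X$ and $D$ be as in Section 2. To each continuous $f:X\to\mathbb R^n$ one can assign a compact set $M(f)$ such that*
$$M(f)\subset\operatorname{cl}\mathrm{He}(f),\qquad f(M(f))=\operatorname{cl}f(\mathrm E(f)),$$
*and $M$ is approximable in one limit on the class of all continuous multiobjective problems.*

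*Proof* Call a compact set $K\subset X$ *complete* for $f$ if $f(X)\subset f(K)+D$. By compactness, $f(X)\subset f(\mathrm E(f))+D$, so $K$ is complete if and only if $f(\mathrm E(f))\subset f(K)$. For fixed $K$, completeness is a closed condition on $f$.

Put $K_0:=X$. If $K_{i-1}\setminus U_i$ is complete, we say that step $i$ *succeeds* and put $K_i:=K_{i-1}\setminus U_i$. Otherwise, we put $K_i:=K_{i-1}$. By compactness, $M(f):=\bigcap_iK_i$ is complete.

If $U_i$ misses some complete subset of $M(f)$, then step $i$ succeeds. Consequently, $M(f)$ has no proper complete subset, and $M(f)\cap U_i=\emptyset$ if and only if step $i$ succeeds.

Each possible outcome of the first $i$ steps is described by finitely many open or closed conditions on $f$, and so it occurs on an $\mathrm F_\sigma$ set. The set $M(f)$ meets an open set $U$ if and only if step $i$ fails for some $U_i\subset U$. It misses a closed set if and only if some $K_i$ does. Thus (2) holds, and $M$ is approximable in one limit by Proposition 1.

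Finally, let $M':=\operatorname{cl}(M(f)\cap\mathrm{He}(f))$. Since $M(f)$ is complete and the proper efficiency of a point depends only on its value, we have $f(M(f)\cap\mathrm{He}(f))=f(\mathrm{He}(f))$. By Lemma 5,
$$f(M')=\operatorname{cl}f(\mathrm{He}(f))=\operatorname{cl}f(\mathrm E(f)).$$
So $M'$ is a complete subset of $M(f)$, and therefore $M'=M(f)$. ∎

## 7 Conclusions

For continuous vector equilibrium problems on a compact space, ordered by a solid pointed polyhedral cone, the three usual solution concepts behave very differently under approximation. One limit gives the weak efficient set. Two limits give the closure of the Henig proper efficient set, and in general both are needed. For the closure of the efficient set, no finite number of limits and no measurable notion of approximate solution works on all problems, even if they are smooth and convex.

The transfinite iteration of limits of $(B+D,\varepsilon)$-proper solutions does reach this closure, and its countable stages refine all Borel outer approximations. A single limit suffices when the data are subanalytic. It also suffices in multiobjective optimization if one only asks for a set of decisions that represents every efficient value.

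Our negative results concern whole classes of problems, and the examples behind them are highly degenerate. We have not determined whether three limits are necessary in Theorem 7(b), nor whether the procedure of Theorem 4 admits an efficient implementation.
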